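# Consistency of Distributed Kalman Filters with Convex Constraints: Sharp Inflation Factors for Fusion-Projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under linear equality constraints, the fusion-projection filter of He, Hu, Hong, Shi and Fang is both feasible and consistent: its estimate satisfies the local constraint, and its matrix $P$ bounds the mean square error matrix. We ask what remains of this guarantee for other constraints. First, for closed convex constraints in $\mathbb R^n$ and consistent inputs, we show that the least factor by which $P$ must be inflated after $L$ fusion-projection steps is
$$n\cos^{2L+2}\Big(\frac{\arccos n^{-1/2}}{L+1}\Big),$$
in the worst case over networks, constraints and error distributions. Second, when the projected estimate is fed back and each prediction has forgetting factor $\varrho<1$, the factor $1+\frac{L}{L+1}\frac{n-1}{1-\varrho}$ suffices at all times. It is asymptotically sharp as $\varrho\to1$. Finally, we replace the projection by an arbitrary deterministic map into the constraint set. The only closed sets that need no inflation are affine subspaces and intervals. For every closed convex set with $r$ constrained directions, the best worst-case factor lies between $r/12$ and $1+r/3$. For smooth bounded cross-sections we find it exactly, and the projection attains it.

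## I. Introduction

Agents that estimate a common state over a network rarely know the correlations between their errors. Covariance intersection [2] avoids this difficulty by working with consistent estimates, whose matrices are upper bounds on the mean square error matrices. It leads to distributed Kalman filters that are stable under collective observability [3].

Known state constraints are commonly imposed by projection [4]–[6]. He, Hu, Hong, Shi and Fang [1] alternate covariance intersection with projection onto local state equality constraints (SEC). Their analysis rests on [1, Lemma 2], by which every projected estimate is both feasible and consistent. Road edges and speed limits, however, are inequalities. For inequality constraints, Hu et al. [7] proved boundedness of the filter matrices and gave convergence conditions. How far those matrices can be from true error bounds appears not to have been determined.

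Projection onto a convex set containing the state always shortens the error. Statisticians have long known that it can nevertheless worsen the estimate of a particular linear function [8], [9]. Recent work studies its bias [10], its failure to improve under nested constraints [11], and the choice of metric [12]. The closest lower bound we know in the literature for arbitrary procedures is that of Abowd et al. [13], who showed that nonnegativity forces a loss of accuracy on differentially private algorithms. These works treat a single estimation step. In a distributed filter, the projected error is fused, projected again, and fed back.

We determine how much consistency is lost in this process. There are three contributions.

1. For deterministic closed convex constraints and consistent inputs, we find the exact worst-case inflation factor of $L$ fusion-projection steps (Theorem 1). For $n\ge2$ it increases from $(1+\sqrt n)^2/4$ at $L=1$ towards $n$.
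2. Under a uniform forgetting condition, we bound the factor of the recursive filter for all times and networks (Theorem 2). The bound is asymptotically sharp for slow forgetting, and Gaussian noise approaches it to within a factor $1-1/n$ (Theorem 3). Thus feeding back correct constraints can increase the total mean square error by an arbitrarily large factor, even with one agent and two states.
3. Among all deterministic maps into a closed set, we classify the sets that need no inflation (Theorem 4). We find the order of the best factor for every convex set and every compact set (Theorem 5), and its value for convex sets with smooth bounded cross-section (Theorem 6). These results are worst cases over all matrices $P$ and all distributions allowed by consistency.

Section II formulates the problem. Section III analyzes the filter, and Section IV treats arbitrary maps. Section V evaluates the bounds on examples, and Section VI concludes. The lemmas are proved in the appendices.

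*Notations:* Inequalities between symmetric matrices are in the semidefinite order. We write $|z|$ for the Euclidean norm and $\|z\|_P^2=z^TP^{-1}z$. The sum of the $p$ largest eigenvalues of $S$ is $\Lambda_p(S)$. The matrix $S_+$ is obtained by replacing the negative eigenvalues of $S$ with zero. The dimension of a set is that of its affine hull, and $[a:b]=\{a,\dots,b\}$.

## II. Problem Formulation and Filter Design

### A. Problem Statement

Consider a state $x_k\in\mathbb R^n$ observed by $N$ agents:
$$x_{k+1}=A_kx_k+\omega_k,\qquad y_{k,i}=H_{k,i}x_k+v_{k,i}.$$
The network has a row stochastic weight matrix $\mathcal A=[a_{i,j}]$ with positive diagonal.

**Definition 1** (Consistency). Let $\hat x$ estimate a random vector $x$, and let $P>0$ be deterministic. The pair $(\hat x,P)$ is *$\kappa$-consistent* if $E\{(\hat x-x)(\hat x-x)^T\}\le\kappa P$. It is *consistent* [2] if this holds with $\kappa=1$.

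**Assumption 1.** The vectors $x_0$, $\omega_k$ and $v_k=(v_{k,1},\dots,v_{k,N})$, $k\ge0$, are mutually independent. The noises have zero mean, with $E\{\omega_k\omega_k^T\}\le Q_k$ and $E\{v_{k,i}v_{k,i}^T\}\le R_{k,i}$, where $Q_k,R_{k,i}>0$. The initial pairs $(\hat x_{0,i},P_{0,i})$ are deterministic and consistent.

As in [1], the noises of different agents may be correlated. We do not require them to be Gaussian.

**Assumption 2.** Agent $i$ knows a deterministic closed convex set $\mathcal C_{k,i}\subseteq\{x:D_{k,i}x=d_{k,i}\}$ that contains $x_k$ almost surely. The choice $D_{k,i}=0$, $d_{k,i}=0$ is allowed.

### B. Filtering Structure

Fix $L\ge1$ and $\varepsilon_i>0$. We study the filter in Table I. When $\mathcal C_{k,i}=\{x:D_{k,i}x=d_{k,i}\}$, it is the time-based filter TPDKF of [1].

**Table I. Fusion-projection filter with convex constraints**

*Prediction:*
$$\bar x_{k,i}=A_{k-1}\hat x_{k-1,i},\qquad \bar P_{k,i}=A_{k-1}P_{k-1,i}A_{k-1}^T+Q_{k-1}.$$
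*Measurement update,* with $K_{k,i}=\bar P_{k,i}H_{k,i}^T(H_{k,i}\bar P_{k,i}H_{k,i}^T+R_{k,i})^{-1}$:
$$\tilde x^0_{k,i}=\bar x_{k,i}+K_{k,i}(y_{k,i}-H_{k,i}\bar x_{k,i}),\qquad \tilde P^0_{k,i}=(I-K_{k,i}H_{k,i})\bar P_{k,i}.$$
*For $l=0,\dots,L-1$, local fusion followed by projection:*
$$(\check P^l_{k,i})^{-1}=\sum_ja_{i,j}(\tilde P^l_{k,j})^{-1},\qquad \check x^l_{k,i}=\check P^l_{k,i}\sum_ja_{i,j}(\tilde P^l_{k,j})^{-1}\tilde x^l_{k,j},$$
$$\tilde x^{l+1}_{k,i}=\arg\min_{z\in\mathcal C_{k,i}}\|z-\check x^l_{k,i}\|_{\check P^l_{k,i}},\qquad(\tilde P^{l+1}_{k,i})^{-1}=(\check P^l_{k,i})^{-1}+\frac{D_{k,i}^TD_{k,i}}{\varepsilon_i}.$$
*Output:* $\hat x_{k,i}=\tilde x^L_{k,i}$ and $P_{k,i}=\tilde P^L_{k,i}$.

The errors of $\tilde x^l_{k,i}$, $\check x^l_{k,i}$ and $\hat x_{k,i}$ are denoted by $\tilde e^l_{k,i}$, $\check e^l_{k,i}$ and $e_{k,i}$.

**Assumption 3** (Forgetting). There is $\varrho\in(0,1)$ such that $A_kP_{k,i}A_k^T\le\varrho\bar P_{k+1,i}$ for all $k$ and $i$.

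**Remark 1.** If $A_kP_{k,i}A_k^T\le cQ_k$, one may take $\varrho=c/(1+c)$; compare [3, Lemma 1]. So Assumption 3 holds when $A_k$, $P_{k,i}$ and $Q_k^{-1}$ are bounded. The matrices in Table I are exactly those of TPDKF, whose boundedness is studied in [1].

We address three questions.

1. By what factor can $L$ fusion-projection steps violate consistency?
2. How does the violation accumulate when the output is fed back?
3. Could another way of enforcing the constraint avoid it?

## III. Distributed Filter with Convex Constraints

### A. Fusion-Projection Steps

In this subsection we fix the time and omit $k$. The *inputs* are the pairs $(\tilde x^0_j,\tilde P^0_j)$. Define the normalized error matrices
$$S^l_j=(\tilde P_j^l)^{-1/2}E\{\tilde e_j^l(\tilde e_j^l)^T\}(\tilde P_j^l)^{-1/2}.$$
The first lemma reduces the whole network to a sequence of points in the plane. It does not need consistent inputs.

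**Lemma 1.** *Let Assumption 2 hold and let the input errors be square integrable. Fix an agent $i$ and an integer $1\le p\le\operatorname{rank}S_i^L$. There are vectors $z_l=(\alpha_l,\beta_l)\in[0,\infty)^2$, $l\in[0:L]$, such that*
$$\alpha_L^2=\Lambda_p(S_i^L),\qquad\alpha_0^2\le\max_j\Lambda_p(S_j^0),\qquad|z_0|^2\le\max_j\operatorname{tr}S_j^0,\tag{1}$$
$$|z_{l+1}|^2\le z_{l+1}^Tz_l,\qquad l\in[0:L-1].\tag{2}$$

*Proof.* See Appendix A. ∎

Both sharpness results of this section use the following construction. Let $n\ge2$ and $0<L\phi<\pi/2$. The *ring* has $N=L$ agents, with $a_{j,j}=\eta$ and $a_{j,j-1}=1-\eta$, indices modulo $L$. For $L=1$ set $a_{1,1}=1$. Agent $j$ has $D_j=0$ and knows the circular cone
$$\mathcal K_j=\{(s,b)\in\mathbb R\times\mathbb R^{n-1}:\ |b|\le s\tan((L+1-j)\phi)\}.$$
Let $\Pi_j$ be the Euclidean projection onto $\mathcal K_j$. Suppose that all input matrices equal $I$. Then the outputs are continuous in $\eta$. At the limiting value $\eta=0$, agent $L$ outputs $\Pi_L\cdots\Pi_1$ applied to its own input.

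**Lemma 2.** *The first coordinate of $\Pi_L\cdots\Pi_1(s,b)$ is at least $\cos^L\phi\,(s\cos L\phi+|b|\sin L\phi)$.*

*Proof.* See Appendix B. ∎

**Theorem 1 (Fusion-projection inflation).** *Let Assumption 2 hold and let the inputs be consistent. Then every output is $\kappa_{n,L}$-consistent, where*
$$\kappa_{n,L}=n\cos^{2L+2}\Big(\frac{\vartheta}{L+1}\Big),\qquad\vartheta=\arccos n^{-1/2}.$$
*No smaller constant is valid for all strongly connected networks, constraints and consistent inputs.*

*Proof.* We may assume $S_i^L\neq0$. Apply Lemma 1 with $p=1$, so that $\alpha_0\le1$ and $|z_0|^2\le n$. Increasing $\beta_0$ preserves (2), so we may take $|z_0|^2=n$. Since $\alpha_L>0$, (2) shows that all $z_l$ are nonzero.

Let $\theta_l\in[0,\pi/2]$ be the polar angle of $z_l$. Then $\theta_0\ge\vartheta$, and (2) reads $|z_{l+1}|\le|z_l|\cos(\theta_l-\theta_{l+1})$. Hence
$$0<\alpha_L\le\sqrt n\,\cos\theta_L\prod_{l=0}^{L-1}\cos(\theta_l-\theta_{l+1}).$$
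The $L+1$ angles on the right add up to $\theta_0$. Concavity of $\log\cos$ on $(-\pi/2,\pi/2)$ gives $\alpha_L\le\sqrt n\cos^{L+1}(\theta_0/(L+1))$. Thus $\Lambda_1(S_i^L)=\alpha_L^2\le\kappa_{n,L}$.

For $n=1$ the constant is $1$, and it is attained without constraints. For $n\ge2$ use the ring with $\phi=\vartheta/(L+1)$ and $x=0$. Give every agent the input $((1,b),I)$, where $b$ has independent fair $\pm1$ entries. This pair is consistent. By Lemma 2, at $\eta=0$ the first coordinate of the output of agent $L$ is at least
$$\sqrt n\cos^L\phi\,\cos(\vartheta-L\phi)=\sqrt{\kappa_{n,L}}.$$
Letting $\eta\downarrow0$ proves sharpness. ∎

**Remark 2.** The product of cosines is the familiar one for a row of slowly turning polarizers. Planar descriptions of compositions of projections also underlie the scaled relative graph method [14]. Lemma 1 provides such a description for random errors, unequal metrics and intervening fusion steps.

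### B. Estimation Performance with Feedback

Applying Theorem 1 once per sampling instant would give a factor exponential in $k$. We use instead a measure of inconsistency that grows only additively. For a pair with error $e$ and matrix $P$, define its *excess* by
$$\Psi=\operatorname{tr}(S-I)_+,\qquad S=P^{-1/2}E\{ee^T\}P^{-1/2}.$$
The pair is consistent exactly when $\Psi=0$, and it is always $(1+\Psi)$-consistent.

**Lemma 3.**

1. *Let $e^+=Fe+w$, where $F$ is deterministic and $w$ has zero mean and is independent of $e$. Suppose that $FPF^T+E\{ww^T\}\le P^+$ and $FPF^T\le\gamma P^+$. Then the excess of $(e^+,P^+)$ is at most $\gamma$ times that of $(e,P)$.*
2. *Under Assumption 2, if all inputs have excess at most $\psi$, then after $L$ fusion-projection steps all outputs have excess at most $\psi+\frac{L}{L+1}(n-1)$.*

*Proof.* See Appendix C. ∎

**Theorem 2 (Uniform consistency).** *Under Assumptions 1–3, the filter in Table I satisfies, for all $k$ and $i$,*
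$$E\{e_{k,i}e_{k,i}^T\}\le\Big(1+\frac{L}{L+1}\cdot\frac{n-1}{1-\varrho}\Big)P_{k,i}.\tag{3}$$

*Proof.* Let $\psi_k$ be the largest excess among the outputs at time $k$, so $\psi_0=0$. By Assumption 3, Lemma 3.1 applies to the prediction with $\gamma=\varrho$. It applies to the measurement update with $\gamma=1$, because
$$\tilde P^0=(I-KH)\bar P(I-KH)^T+KRK^T.$$
The required independence follows from Assumption 1. Lemma 3.2 then gives
$$\psi_k\le\varrho\psi_{k-1}+\frac{L}{L+1}(n-1).$$
Summing the geometric series proves (3). ∎

**Corollary 1.** *Replace the projection in the event-triggered filter EPDKF of [1] by the projection in Table I. If Assumptions 1–3 hold for this filter, then it satisfies (3) with $L=1$.*

*Proof.* In that filter, the last pair broadcast by a silent neighbor is propagated by prediction and then fused as usual. The triggering times depend only on the matrices, so they are deterministic. By Lemma 3.1 with $\gamma=1$, the additional predictions do not increase the excess.

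Put $\psi^*=(n-1)/(2-2\varrho)$. If all earlier outputs have excess at most $\psi^*$, then each pair being fused has excess at most $\varrho\psi^*$. The new output has excess at most $\varrho\psi^*+(n-1)/2=\psi^*$. ∎

With SEC the filter is asymptotically unbiased [1, Theorem 3]. With convex constraints, a permanent bias can account for almost all of (3).

**Theorem 3 (Steady bias).** *Fix $n\ge2$, $L\ge1$ and $c<1$. For every $\varrho$ sufficiently close to $1$, there is a time-invariant system on a strongly connected network that satisfies Assumptions 1–3, has $H_{k,i}=P_{k,i}=I$, and has an agent $i$ with*
$$\lim_{k\to\infty}|E\{e_{k,i}\}|^2\ge c\,\frac{L}{L+1}\cdot\frac{n-1}{1-\varrho}.$$
*If $c<1-1/n$, the noise can be chosen Gaussian.*

*Proof.* Use the ring with $\phi^2=(1-\varrho)/(L(L+1))$ and $0<\eta\le\varrho$. Set
$$A=\operatorname{diag}\{\sqrt\varrho,I_{n-1}\},\qquad K=\operatorname{diag}\{\eta,(1-\eta)I_{n-1}\},$$
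$$H=I,\qquad R=K^{-1},\qquad Q=(I-K)^{-1}-AA^T>0.$$
Take $x_0=\hat x_{0,i}=0$, $P_{0,i}=I$, $\omega_k=0$ and $v_{k,i}=K^{-1/2}\zeta_k$. The $\zeta_k$ are i.i.d., with independent entries that are either all fair signs or all standard Gaussian. The state stays at $0$, which lies in every cone.

By induction, $\bar P_{k,i}=(I-K)^{-1}$, the gain is $K$, and $P_{k,i}=I$. Assumption 3 holds because $\eta\le\varrho$. The input errors are
$$\tilde e^0_{k,i}=(I-K)Ae_{k-1,i}+K^{1/2}\zeta_k.$$

This error recursion is also defined at $\eta=0$. For fixed noise, one time step is $\sqrt\varrho$-Lipschitz in the norm $\max_i|e_i|$, since averaging and projection are nonexpansive. Comparing the recursions started from zero at times $0$ and $1$ gives
$$|E\{e_{k+1,L}\}-E\{e_{k,L}\}|\le\varrho^{k/2}\sqrt n.$$
So the means converge uniformly in $\eta\in[0,\varrho]$. Each mean is continuous in $\eta$ by dominated convergence, and therefore so is the limit.

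Now let $\eta=0$. Let $s_k$ be the mean of the first coordinate of $e_{k,L}$, and let $\mu$ be the mean length of the last $n-1$ entries of $\zeta_k$. Lemma 2 gives
$$s_k\ge\cos^L\phi\,\big(\sqrt\varrho\,s_{k-1}\cos L\phi+\mu\sin L\phi\big),$$
and hence
$$\lim_ks_k\ge\frac{\mu\cos^L\phi\,\sin L\phi}{1-\sqrt\varrho\cos^L\phi\,\cos L\phi}.$$
As $\varrho\to1$, the numerator is asymptotic to $\mu L\phi$. The denominator is asymptotic to $\frac12(1-\varrho)+\frac12L(L+1)\phi^2=1-\varrho$. The square of the quotient is therefore asymptotic to $\frac{L}{L+1}\frac{\mu^2}{1-\varrho}$.

For signs, $\mu^2=n-1$. The mean length $\mu_m=\sqrt2\,\Gamma(\frac{m+1}2)/\Gamma(\frac m2)$ of a standard Gaussian vector in $\mathbb R^m$ satisfies $\mu_{n-1}\mu_n=n-1$ and $\mu_n\le\sqrt n$. So in the Gaussian case $\mu^2\ge(1-1/n)(n-1)$. Taking $\varrho$ close to $1$ and then $\eta>0$ small completes the proof. ∎

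**Remark 3.** If the constraints in this example are ignored, the filter is consistent and $E\{|e_{k,i}|^2\}\le n$. Each projection shortens the error, but moves part of it from a quickly forgotten direction into a slowly forgotten one. The example uses the freedom, also present in [1], that $Q$ only bounds the process noise. For $n=2$ and $L=1$, it is an ordinary Kalman filter with two linear inequalities.

**Remark 4.** The dependence on $\varrho$ disappears if only the equalities are fed back. Run TPDKF unchanged, and pass a second copy of $\tilde x^0_{k,i}$ through the $L$ steps of Table I for output only. The inputs are consistent by the proof of [1, Lemma 2], which uses only second moments and independence. By Theorem 1, the output lies in $\mathcal C_{k,i}$ and is $\kappa_{n,L}$-consistent at all times. The cost is one more vector per message.

## IV. Feasible Estimation with Arbitrary Operators

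We now ask whether the loss is caused by the projection or by the constraint itself. Throughout, $\mathcal C\subseteq\mathbb R^n$ is closed and has at least two points.

**Definition 2.** A number $\kappa$ is *admissible* for $\mathcal C$ if, for every $P>0$, there is a Borel map $T:\mathbb R^n\to\mathcal C$ with the following property: whenever $(\hat x,P)$ is a consistent estimate of a random vector $x\in\mathcal C$, the pair $(T(\hat x),P)$ is $\kappa$-consistent. The *price* $\kappa(\mathcal C)$ is the infimum of the admissible numbers.

Admissibility is invariant under invertible affine maps of $\mathcal C$, including dilations.

A convex $\mathcal C$ decomposes as $\mathcal L+B$, where $\mathcal L$ is the largest linear subspace with $\mathcal C+\mathcal L=\mathcal C$. The *cross-section* $B=\mathcal C\cap\mathcal L^\perp$ contains no line. We call $r=\dim B$ the *number of constrained directions*, and set
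$$\bar\kappa(\mathcal C)=\begin{cases}(1+\sqrt r)^2/4,&\text{if }\mathcal L=\{0\}\text{ or }r\ge9,\\[2pt] 1+r/3,&\text{otherwise.}\end{cases}$$
Equivalently, $\bar\kappa(\mathcal C)=f(c_*)^2$, where
$$f(c)=\sqrt{1-3c^2/4}+c\sqrt r/2,\tag{4}$$
with $c_*=1$ in the first case and $c_*=\sqrt{4r/(3r+9)}<1$ in the second.

**Lemma 4.** *For convex $\mathcal C$, projection in $\|\cdot\|_P$ shows that $\bar\kappa(\mathcal C)$ is admissible, and $\bar\kappa(\mathcal C)\le1+r/3$. For every $\mathcal C$ of dimension $m$, the number $(1+\sqrt m)^2$ is admissible.*

**Lemma 5.** *Let $\kappa$ be admissible for $\mathcal C$.*

1. *Let $V$ be a linear subspace and $\gamma>0$. Consider finitely many finitely supported laws of $(x,\hat x)$, under each of which $x\in\mathcal C\cap V$, $\hat x\in V$ and $(\hat x,\gamma I)$ is consistent. Then one map $T$ with values in $\mathcal C\cap V$ makes $(T(\hat x),\gamma I)$ $\kappa$-consistent under all these laws.*
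2. *Let $\mathcal C$ be convex and $\epsilon>0$. There is a Borel map $T$ into $\mathcal C$ such that $(T(\hat x),I)$ is $(\sqrt\kappa(1+\epsilon)+\epsilon)^2$-consistent whenever $(\hat x,I)$ is consistent and $x$ lies within distance $\epsilon$ of $\mathcal C$.*

*Proof.* See Appendices D and E. ∎

### A. Constraints That Preserve Consistency

**Theorem 4 (Classification).** *If $\mathcal C$ is an affine subspace or an interval of a line, then $\kappa(\mathcal C)=1$. Every other convex set has $\kappa(\mathcal C)\ge4/3$. Every nonconvex set has $\kappa(\mathcal C)\ge4$.*

*Proof.* Let $\kappa$ be admissible. Move two points of $\mathcal C$ to $\pm u$, where $|u|=1$. The estimate $(0,I)$ is consistent both for $x=u$ and for $x=-u$, so $\kappa\ge(1+|u^TT(0)|)^2\ge1$. With Lemma 4, this proves the first claim.

If $\mathcal C$ is not convex, the two points can be chosen so that the open segment between them misses $\mathcal C$. By Lemma 5.1 with $V=\mathbb Ru$, we may assume $T(0)\in\mathcal C\cap V$. Then $|u^TT(0)|\ge1$, so $\kappa\ge4$.

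Finally, let $\mathcal C$ be convex, not affine, and of dimension at least two. Take a relative interior point $q$ and a nearest relative boundary point. After a similarity, the latter is $0$, the first coordinate is nonpositive on $\mathcal C$, and $\mathcal C$ contains the disc of radius $t$ about $q=(-t,0)$ in the first coordinate plane. Here $t\ge2$ is arbitrary, and we omit the remaining coordinates.

For each $\chi=\pm1$, let $(\hat x,e)$ take the three values
$$\big((1,0),\,(1,\chi\sqrt2)\big),\qquad\big(q,\,\pm(1,-\chi/\sqrt2)\big)$$
with probability $1/3$ each, and put $x=\hat x-e$. Then $E\{ee^T\}$ is the identity of the plane, and $x$ is within $1/t$ of $\mathcal C$. Take $T$ from Lemma 5.2 with $\epsilon=1/t$, and let $u=(-1,\chi\sqrt2)/\sqrt3$.

At the first value, $u^T(T(\hat x)-x)=u^TT(1,0)+2/\sqrt3$. Its average over $\chi$ is at least $2/\sqrt3$, because the first coordinate of $T$ is nonpositive. At the other two values it equals $u^T(T(q)-q)\mp2/\sqrt3$.

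The mean square of $u^T(T(\hat x)-x)$, averaged over $\chi$, is therefore at least $4/3$. Letting $t\to\infty$ gives $\kappa\ge4/3$. ∎

### B. The Price of a General Constraint

We use John's theorem [15] in the following form. A compact set that affinely spans $\mathbb R^m$ has an invertible affine image that lies in the ball $\{|z|\le\sqrt m\}$ and carries a finitely supported random vector $\xi$ with
$$|\xi|=\sqrt m,\qquad E\{\xi\}=0,\qquad E\{\xi\xi^T\}=I_m.$$
The values of $\xi$ are contact points with the enclosing ellipsoid of least volume.

**Theorem 5 (Order of the price).** *Every convex $\mathcal C$ with $r$ constrained directions satisfies*
$$r/12\le\kappa(\mathcal C)\le1+r/3.$$
*Every compact $\mathcal C$ of dimension $m$, convex or not, satisfies $m/12\le\kappa(\mathcal C)\le(1+\sqrt m)^2$. The unit sphere of $\mathbb R^n$ has price $(1+\sqrt n)^2$.*

*Proof.* The upper bounds are Lemma 4. Let $\kappa$ be admissible. Suppose that $V$ is an affine subspace of dimension $m\ge1$ such that $\mathcal C\cap V$ is compact and spans $V$. We claim that
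$$\kappa\ge\frac{2-\sqrt3}{3}\,m>0.089\,m.\tag{5}$$

Put $\mathcal C\cap V$ in the position given by John's theorem, so that $V$ is linear. Take independent copies $\xi_1,\xi_2,\xi_3$ of $\xi$, and set
$$x=\xi_1,\qquad\hat x=\xi_1+\xi_2+\xi_3.$$
Conditionally on each value of $\xi_1$, the pair $(\hat x,2I)$ is consistent. Lemma 5.1 gives a map with $|T(\hat x)|\le\sqrt m$ and
$$E\{(\xi_1^T(\xi_1-T(\hat x)))^2\}\le2\kappa m.$$
On the other hand, $\hat x$ is symmetric in its three summands, so
$$E\{\xi_1^TT(\hat x)\}=\tfrac13E\{\hat x^TT(\hat x)\}\le\tfrac13\sqrt{3m}\sqrt m=m/\sqrt3.$$
Hence $m(1-1/\sqrt3)\le\sqrt{2\kappa m}$, which is (5). This proves the lower bound for compact sets.

For convex $\mathcal C$ with $r\le16$, Theorem 4 gives $\kappa\ge r/12$. Let $r\ge17$. Since $B$ contains no line, some linear functional, nonconstant on $B$, is positive on every nonzero recession direction of $B$. Let $V$ be its level set in the affine hull of $B$ through a relative interior point. Then $\mathcal C\cap V=B\cap V$ is compact and spans $V$, which has dimension $r-1$. By (5), $\kappa\ge0.089(r-1)\ge r/12$.

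For the sphere, take radius $\sqrt n$ and $P=I$, and rotate so that $T(0)=(\sqrt n,0)$. Let $\hat x=0$ and $x=-(1,b)$, where $b$ has independent fair $\pm1$ entries. This pair is consistent, and the first coordinate of $T(0)-x$ is $1+\sqrt n$. ∎

**Theorem 6 (Optimality of projection).** *Let $\mathcal C$ be convex. Suppose that $B$ is compact and has, within its affine hull, a unique supporting hyperplane at each relative boundary point. Then $\kappa(\mathcal C)=\bar\kappa(\mathcal C)$.*

*Proof.* For $r\le1$ this follows from Theorem 4 and Lemma 4. Let $r\ge2$, and let $\kappa$ be admissible. By affine invariance we may assume
$$\mathcal C=tB\times\mathbb R^{\dim\mathcal L}\times\{0\},$$
with $B\subset\mathbb R^r$ and $t$ arbitrarily large.

Put $c=c_*$, $s=\sqrt{1-c^2}$ and $\sigma=\sqrt{s^2+c^2/4}$, so that $f(c)=\sigma+c\sqrt r/2$. We use the first $r$ coordinates and one coordinate of $\mathcal L$. If $s=0$, the latter coordinate and the variables $b_0,T_0$ below are omitted; in that case $\sigma=1/2$ and $h=1$.

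*The test distribution.* Let $(g,g')$ be a uniformly random orthonormal pair in $\mathbb R^r$. Independently, let $\chi$ be a fair sign and $h$ a sign with mean $c/(2\sigma)$. Set
$$b=hg+\sqrt{r-1}\,g',\qquad b_0=\chi(\sigma-ch/2)/s.$$
Conditionally on $(g,\chi)$, we have $E\{bb^T\}=I_r$ and
$$E\{b_0b\}=\frac{\chi g}{s}\Big(\sigma E\{h\}-\frac c2\Big)=0,\qquad E\{b_0^2\}=\frac{\sigma^2-c^2/4}{s^2}=1.$$

Define $\nu=(b-\sqrt r\,g)/2$ and $\tau=(b+\sqrt r\,g)/2$. Since $|b|^2=r$, these vectors are orthogonal. Also $\nu\ne0$, because $r\ge2$. Let $\pi(\nu)$ be the point of least norm among the maximizers of $\nu^Tz$ over $tB$, and put
$$x=(\pi(\nu)-\tau,\,-b_0),\qquad\hat x=(\pi(\nu)+\nu,\,0).$$
The error is $(b,b_0)$, so $(\hat x,I)$ is consistent conditionally on $(g,\chi)$.

*Approximate feasibility.* Consider the compact set of pairs $(z,\tau)$ with $z\in\partial B$, $|\tau|\le\sqrt r$, and $\tau$ orthogonal to the normal at $z$. On this set, the continuous functions $\operatorname{dist}(-\tau,t(B-z))$ decrease to zero as $t\to\infty$, because each tangent cone is a half-space. By Dini's theorem the convergence is uniform. Thus $x$ lies within some $\epsilon_t\to0$ of $\mathcal C$. Take $T$ from Lemma 5.2 with $\epsilon=\epsilon_t$.

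*The error of $T$.* Write $T(\hat x)=(\pi(\nu)+\Delta,\,T_0)$. Here $\Delta$ and $T_0$ are functions of $\nu$, square integrable by Lemma 5.2. Feasibility gives $\nu^T\Delta\le0$. For the unit vector $u=(cg,\chi s)$,
$$u^T(T(\hat x)-x)=f(c)+c\,g^T\Delta+\chi sT_0.$$
The last term has mean zero, since $\chi$ is independent of $\nu$.

The law of $(\nu,\tau)$ is invariant under the orthogonal group, and $\tau\perp\nu$. Hence $E\{\tau\mid\nu\}=0$. Since $g=(\tau-\nu)/\sqrt r$, we obtain
$$E\{g^T\Delta\}=-E\{\nu^T\Delta\}/\sqrt r\ge0.$$
The vector $u$ is determined by $(g,\chi)$. Applying Lemma 5.2 conditionally therefore gives
$$f(c)\le E\{u^T(T(\hat x)-x)\}\le\sqrt\kappa(1+\epsilon_t)+\epsilon_t.$$
Letting $t\to\infty$ gives $\kappa\ge\bar\kappa(\mathcal C)$, and Lemma 4 gives the reverse inequality. ∎

**Remark 5.** Every smooth convex body in $\mathbb R^n$ has price $(1+\sqrt n)^2/4=\kappa_{n,1}$. So for $L=1$, no other deterministic projection step improves the constant of Theorem 1.

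## V. Numerical Examples

The following values are evaluations of the formulas above, not simulations. We take $n=4$, as in the vehicle model of [1], whose state consists of two positions and two velocities.

**Table II. Inflation factors for $n=4$**

| $L$ | 1 | 2 | 3 | 5 |
|---|---|---|---|---|
| Output only: $\kappa_{4,L}$ | 2.25 | 2.75 | 3.03 | 3.33 |
| Feedback: bound (3) with $\varrho=0.9$ | 16 | 21 | 23.5 | 26 |

A straight road of zero width is an affine constraint and has price $1$. A straight road of any finite positive width has $r=1$ and price $4/3$. A speed limit confines the velocity to a disc, so $r=2$ and the price is $5/3$. A solid ellipsoid has price $9/4$. The unit quaternions form a sphere in $\mathbb R^4$ and have price $9$.

## VI. Conclusions

Feasibility and consistency can be guaranteed together, with an unchanged matrix, only for affine subspaces and intervals. For convex constraints we found the exact worst-case loss of $L$ fusion-projection steps, and a bound under feedback that is asymptotically sharp for slow forgetting. Feeding back only the equalities keeps the factor at most $n$.

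We have not determined the best feedback constant for a fixed $\varrho$, or the exact price of a general nonsmooth convex set. The lower bounds of Section IV are worst cases over distributions, and we make no claim about their Gaussian analogues.

## Appendix A. Proof of Lemma 1

Let $\xi_1,\dots,\xi_p$ be orthonormal scalar random variables, and define
$$Ue=\sum_{m=1}^p\xi_mE\{\xi_me\}.$$
The operator $U$ commutes with deterministic matrices. For every $P>0$, it is an orthogonal projection for the inner product $E\{e^TP^{-1}e'\}$.

Let $S$ be the normalized error matrix of a pair $(e,P)$. Write $P^{-1/2}e=\sum_t\sqrt{\lambda_t}\,\xi_t^*u_t$, where the $\lambda_t$ are the positive eigenvalues of $S$ in decreasing order, the $u_t$ are orthonormal eigenvectors, and the $\xi_t^*$ are orthonormal random variables. Then
$$E\{\|Ue\|_P^2\}=\sum_t\lambda_tc_t,\qquad c_t=\sum_m(E\{\xi_m\xi_t^*\})^2.$$
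Bessel's inequality gives $c_t\le1$ and $\sum_tc_t\le p$. Hence $E\{\|Ue\|_P^2\}\le\Lambda_p(S)$, with equality if $\xi_m=\xi_m^*$ for $m\le p$. Choose the $\xi_m$ in this way for the output of agent $i$.

Let $w_j^l=(\mathcal A^{L-l})_{ij}$, and define
$$\alpha_l^2=\sum_jw_j^lE\{\|U\tilde e_j^l\|^2_{\tilde P_j^l}\},\qquad\beta_l^2=\sum_jw_j^lE\{\|\tilde e_j^l-U\tilde e_j^l\|^2_{\tilde P_j^l}\}.$$
Each $w^l$ is a probability vector, and $w^L$ is concentrated at $i$. This proves (1).

For the fusion step, take any vectors $b_m$ and put $\check b=\check P_j^l\sum_ma_{j,m}(\tilde P_m^l)^{-1}b_m$. Expanding squares gives the inequality of [3, Lemma 2]:
$$\sum_ma_{j,m}\|b_m\|^2_{\tilde P_m^l}-\|\check b\|^2_{\check P_j^l}=\sum_ma_{j,m}\|b_m-\check b\|^2_{\tilde P_m^l}\ge0.$$
Apply it to $b_m=U\tilde e_m^l$ and to $b_m=\tilde e_m^l-U\tilde e_m^l$. Since $\sum_jw_j^{l+1}a_{j,m}=w_m^l$,
$$\sum_jw_j^{l+1}E\{\|U\check e_j^l\|^2_{\check P_j^l}\}\le\alpha_l^2,\qquad\sum_jw_j^{l+1}E\{\|\check e_j^l-U\check e_j^l\|^2_{\check P_j^l}\}\le\beta_l^2.\tag{6}$$

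For the projection step, $x\in\mathcal C_j$ and the optimality condition give
$$\|\tilde e_j^{l+1}\|^2_{\check P_j^l}\le(\tilde e_j^{l+1})^T(\check P_j^l)^{-1}\check e_j^l.\tag{7}$$
Moreover $D_j\tilde e_j^{l+1}=0$, and so $D_jU\tilde e_j^{l+1}=0$. Both components of $\tilde e_j^{l+1}$ therefore have the same norm for $\check P_j^l$ as for $\tilde P_j^{l+1}$.

Take expectations in (7) and sum with the weights $w_j^{l+1}$. Split the right side along $U$ and $I-U$. The Cauchy–Schwarz inequality and (6) give
$$\alpha_{l+1}^2+\beta_{l+1}^2\le\alpha_{l+1}\alpha_l+\beta_{l+1}\beta_l,$$
which is (2). ∎

## Appendix B. Proof of Lemma 2

Let $(s,b)$ have length $\ell$ and angle $\theta\in[0,\pi]$ from the first axis. The claimed bound is $\ell\cos^L\phi\,\cos(\theta-L\phi)$. Projection onto a circular cone of half-angle $\theta'<\theta$ multiplies the length by $\max\{\cos(\theta-\theta'),0\}$ and places the point on the boundary of the cone.

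If $\theta\ge L\phi$, the first projection multiplies the length by at least $\cos(\theta-L\phi)$. If $\theta<L\phi$, it changes nothing, and the same bound holds. Each of the remaining $L-1$ projections turns the point by at most $\phi$, so it multiplies the length by at least $\cos\phi$. The final point lies in $\mathcal K_L$, so its first coordinate is at least $\cos\phi$ times its length. ∎

## Appendix C. Proof of Lemma 3

1. Put $G=(P^+)^{-1/2}FP^{1/2}$, so that $GG^T\le\gamma I$. The normalized error matrices satisfy
$$S^+-I\le G(S-I)G^T\le G(S-I)_+G^T.$$
The right side is positive semidefinite. By monotonicity of eigenvalues,
$$\operatorname{tr}(S^+-I)_+\le\operatorname{tr}\big(G(S-I)_+G^T\big)\le\gamma\operatorname{tr}(S-I)_+.$$

2. Let $p$ be the number of eigenvalues of $S_i^L$ that exceed $1$. If $p=0$, there is nothing to prove. Otherwise, Lemma 1 shows that the excess of the output is $\alpha_L^2-p$, while $\alpha_0^2\le p+\psi$ and $|z_0|^2\le n+\psi$.

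   Inequality (2) is equivalent to $|z_{l+1}|^2+|z_l-z_{l+1}|^2\le|z_l|^2$. Summing over $l$ gives
$$\alpha_L^2\le|z_0|^2-\beta_L^2-\sum_{l=0}^{L-1}(\beta_l-\beta_{l+1})^2\le|z_0|^2-\frac{\beta_0^2}{L+1}.$$
   The second step holds because the $L+1$ numbers being squared add up to $\beta_0$. Hence
$$\alpha_L^2\le\frac{\alpha_0^2+L|z_0|^2}{L+1}\le p+\psi+\frac{L}{L+1}(n-p),$$
   and $p\ge1$ completes the proof. ∎

## Appendix D. Proof of Lemma 4

By affine invariance take $P=I$. For convex $\mathcal C$, let the subscripts $\mathcal L$ and $B$ denote the orthogonal components along $\mathcal L$ and along the affine hull of $B$. Projection changes the error $e$ into $e'=e_{\mathcal L}+e_B'$, where $|e_B'|^2\le e_B^Te_B'$. Equivalently, $|e_B'-e_B/2|\le|e_B|/2$.

For a unit vector $u$ with $|u_B|=c$, it follows that
$$|u^Te'|\le|(u_{\mathcal L}+u_B/2)^Te|+c|e_B|/2.$$
Since $E\{ee^T\}\le I$ and $E\{|e_B|^2\}\le r$, Minkowski's inequality gives
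$$\big(E\{(u^Te')^2\}\big)^{1/2}\le\sqrt{|u_{\mathcal L}|^2+c^2/4}+c\sqrt r/2\le f(c).$$

If $\mathcal L=\{0\}$, the middle expression is at most $f(1)$. In general, the function (4) is concave and stationary at $c^2=4r/(3r+9)$, where $f^2=1+r/3$. For $r\ge9$, its maximum on $[0,1]$ is $f(1)$. This proves the claims for convex sets.

For general $\mathcal C$, first project onto its affine hull. The resulting error $e''$ is consistent and has $E\{|e''|^2\}\le m$. Then move to a nearest point of $\mathcal C$, breaking ties lexicographically. This move has length at most $|e''|$. Minkowski's inequality gives the factor $(1+\sqrt m)^2$. ∎

## Appendix E. Proof of Lemma 5

1. For $0<\eta\le1$, let $P_\eta$ equal $\gamma I$ on $V$ and $\eta\gamma I$ on $V^\perp$. Under each given law, $(\hat x,P_\eta)$ is consistent. Let $T_\eta$ be the map from Definition 2.

   Each of the finitely many values of $\hat x$ has positive probability under some law. At such a value, $T_\eta(\hat x)$ is therefore bounded uniformly in $\eta$, and its component in $V^\perp$ is $O(\sqrt\eta)$. Along a sequence $\eta\to0$, all these images converge to points of the closed set $\mathcal C\cap V$. The bound $\kappa P_\eta\le\kappa\gamma I$ passes to the limit.

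2. Let $x'$ be the projection of $x$ onto $\mathcal C$. By Minkowski's inequality, $(\hat x,(1+\epsilon)^2I)$ is a consistent estimate of $x'$. Take the map from Definition 2 for this matrix, and apply Minkowski's inequality again to return from $x'$ to $x$. ∎
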